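# Lower bounds for stochastic shortest path representations of positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohlin, Rantzer and Tegling rewrote optimal control of a positive linear system as a Stochastic Shortest Path (SSP) problem of about the same size when all closed loops are substochastic, and as an infinite SSP otherwise. This work asks how large a finite SSP must be. We consider SSPs whose transitions do not depend on the cost, whose action costs are linear in it, and whose proper policies all correspond to admissible trajectories. For every $\epsilon>0$ we construct systems with $n$ states, $O(n)$ inputs and closed-loop column sums within $\epsilon$ of one. Any such SSP needs $2^n$ transitions to come within a fixed factor of their optimum for all costs. Up to the base, this is the size of a list of all controllers. We then turn to routing networks with gains between $1/2$ and $2$, and to costs for which no state has optimal cost above $\beta$ times the smallest state cost. Here $O(\beta)$ transitions per link suffice, and we prove that the exponent is optimal: for every $\eta>0$ and large $\beta$, a network with at most $\beta^\eta$ links can require $\beta^{1-\eta}$ transitions.

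## 1 Introduction

This work establishes limits on the equivalence between optimal control of positive systems and SSP. The equivalence was introduced in (Ohlin et al. 2024a) in order to carry heuristic search from one field to the other. When no closed loop increases the total amount in the system, amounts can be read as probabilities, and the SSP has one state more than the plant. The remaining plants are treated there by attaching an unbounded multiplicity to each state. It is natural to hope that a more economical construction would cover them with an SSP of polynomial size.

Specifically, both constructions have three properties. Their transitions are independent of the cost, their action costs are linear in it, and their policies describe admissible inputs. We show that no construction with these properties has polynomial size. This remains true if the column sums exceed one by an arbitrarily small amount, and if the SSP may lose any fixed factor in performance.

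The control problem originates in (Rantzer 2022) and was extended to coupled constraints in (Ohlin et al. 2024b). When every policy is stable, a diagonal scaling makes all closed loops substochastic. This is the Hoffman–Veinott transformation, see (Veinott 1969) and (Feinberg & Huang 2017). Linear maps between the occupancy measures of discounted decision processes of equal size are studied in (Liu & Li 2026). These works give sufficient conditions for a reduction, and do not bound its size from below.

Within complexity theory, lower bounds for linear programs, such as (Fiorini et al. 2015), also apply to decision processes. They are of no help here, since the control problem is itself a small linear program. Hertrich & Stargalla (2026) obtain exponential bounds for problems with small linear programs, but only against acyclic dynamic programs with positive scalar weights. Closest to our question are the universal graphs of (Fijalkow et al. 2018), which remove the weights from a mean payoff game by tracking them in an automaton. For $n$ vertices and weights below $W$, their size is shown to lie between $W^{1-1/n}$ and $O(nW)$. An SSP has much more freedom than such an automaton. It may branch at random, charge the inputs in any order, and use states that stand for signed combinations of plant states.

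We give two lower bounds that allow this freedom. The first (Theorem 6) shows that the worst-case size is $2^{\Theta(n)}$ for plants with a constant number of inputs per state. To our knowledge, no superpolynomial bound was known. The second (Theorem 10) shows that, for routing networks, the overhead can be nearly linear in the ratio $\beta$ of optimal cost to state cost. A simple counter matches this exponent. Neither bound concerns the complexity of solving the control problem for one given cost.

The paper is organized in the following way. Section 2 recalls the control problem, and Section 3 defines representations by SSP. The exponential bound is proved in Section 4. Section 5 treats routing networks, and Section 6 concludes.

### 1.1 Notation

Vector inequalities hold in each element. We write $e_i$ for a unit vector and $\mathbf 1$ for a vector of ones. For a vector $z$, $\min\{z,0\}$ is the smallest of its elements and zero. The support of a vector is the set of its nonzero positions.

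## 2 Problem setup

Consider the problem

$$
\begin{aligned}
\text{Minimize}\quad &\sum_{t=0}^\infty \big[s^\top x(t)+r^\top u(t)\big]\\
\text{subject to}\quad &x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0,\\
&u(t)\ge0,\quad \mathbf 1^\top u_i(t)\le E_i^\top x(t),\quad i=1,\dots,n.
\end{aligned}\tag{1}
$$

The input $u\in\mathbb R^m$ consists of blocks $u_i\in\mathbb R^{m_i}$, with matching blocks $B_i$ and $r_i$. We call $(A,B,E,x_0)$ the *plant*, and a pair $s>0$, $r\ge0$ a *cost*. Let $\mathcal K$ be the finite set of feedback matrices that, for each $i$, either set $u_i=0$ or assign all of $E_i^\top x$ to one element of $u_i$.

The following subclass suffices for our purposes.

**Assumption 1.** $A=E=I$, the initial state $x_0$ is a unit vector, $I+BK\ge0$ for all $K\in\mathcal K$, and $I+BK$ is Schur stable for some $K\in\mathcal K$.

**Theorem 1** (Ohlin et al. 2024b). *Under Assumption 1, the optimal value of (1) is $p^\top x_0$, where $p\ge0$ solves*

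$$
s_i+\min\{r_i+B_i^\top p,\,0\}=0,\qquad i=1,\dots,n.\tag{2}
$$

*The element $p_i$ is the optimal cost from $e_i$. The optimum is attained by the stabilizing $K\in\mathcal K$ that actuates a minimizing input in each block.*

## 3 The equivalent problem

### 3.1 Representations

A finite SSP has an initial state $v_0$, an absorbing goal $v_g$, and finitely many actions in every other state. Each action $a$ belongs to one state and leads to $w$ with probability $P_{aw}$. Policies may be randomized and depend on the history. A policy is *proper* if it reaches the goal in finite expected time. We require a proper policy to exist from every state.

**Definition 1.** A *representation* of a plant is a finite SSP with vectors $\xi_a\in\mathbb R^n_+$ and $\mu_a\in\mathbb R^m_+$ attached to its actions, such that every proper policy from $v_0$ satisfies

$$
\mathbb E\sum_t(\xi_{a_t},\mu_{a_t})=\sum_t\big(x(t),u(t)\big)\tag{3}
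$$

for some trajectory admissible in (1). Its *size* is the number of transitions, that is, of pairs $(a,w)$ with $P_{aw}>0$.

Given a cost, action $a$ is charged $s^\top\xi_a+r^\top\mu_a$. The representation is *$\gamma$-accurate* for that cost if the infimum of the expected cost over proper policies is at most $\gamma\,p^\top x_0$.

Only totals are compared in (3), so time in the SSP need not correspond to time in the plant. If all closed loops are column substochastic, Section 3.1 of (Ohlin et al. 2024a) gives a representation with $n+1$ states and $n+m$ actions that is $1$-accurate for all costs.

Some such representation always exists, since we can list the controllers. Give $v_0$ one action for each stabilizing $K\in\mathcal K$, leading directly to the goal, with $\xi_a=-(BK)^{-1}x_0$ and $\mu_a=K\xi_a$. The size is at most

$$
\prod_{i=1}^n(m_i+1).\tag{4}
$$

**Example 1.** Take two nodes, joined in each direction by one link of gain $1/2$ and one of gain $3/2$. The two controllers that use one link of each kind have loop gain $3/4$. No diagonal scaling makes both substochastic, since it would then do the same for the controller with loop gain $9/4$. A representation must offer the two stable combinations and withhold the unstable one.

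Summing the dynamics shows that the expected total input $U=\mathbb E\sum_t\mu_{a_t}$ of a proper policy from $v_0$ satisfies

$$
x_0+BU=0.\tag{5}
$$

**Remark 1.** The lower bounds use (3) only through (5), which is hard to avoid if the SSP is meant for heuristic search. A search with tolerance $\gamma>1$ may return any policy within that factor of the optimum. Suppose that all these policies satisfy (5), for just one cost with positive optimal value. Following an arbitrary proper policy with small probability, and a nearly optimal one otherwise, gives such a policy. Hence every proper policy satisfies (5).

### 3.2 States and policies

Fix a representation of size $N$. Delete unreachable states. Replace each action with more than two successors by a binary tree, whose additional actions have $\xi_a=0$ and $\mu_a=0$. This preserves all totals. We may therefore assume that there are at most $N$ actions and $N+1$ states, and that each action has at most two successors.

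**Lemma 2.** *Every state $v$ has a vector $d_v\in\mathbb R^n$ such that $d_v+BU=0$ for the expected total input $U$ of every proper policy from $v$. In particular, $d_{v_0}=x_0$ and $d_{v_g}=0$.*

**Proof.** Fix a path from $v_0$ to $v$ with probability $\pi>0$. Follow its actions, and switch to a fixed proper policy if a transition leaves the path. If the path is completed, continue with the given policy from $v$. The expected total input is $U'+\pi U$, where $U'$ does not depend on the continuation. By (5), neither does $BU$. ∎

Thus $v$ stands for a plant state $d_v$, which may have negative elements.

A *selection* $R$ consists of one input from each block. Let $B_R$ be the square matrix of selected columns, and identify input vectors supported on $R$ with elements of $\mathbb R^n$. The selection is *stabilizing* if $I+B_R$ is Schur stable, in which case $B_R$ is invertible. Its *test costs* have $s=\mathbf 1$, $r=0$ on $R$ and $r=\Lambda$ elsewhere, where $\Lambda>0$ is arbitrary.

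**Lemma 3.** *Let the representation be $\gamma$-accurate for all test costs of a stabilizing selection $R$. Then there is a deterministic stationary proper policy $\sigma$ that, from $v_0$, uses only actions with $\mu_a$ supported on $R$. At each state $v$ visited with positive probability, its expected remaining input $U_v\ge0$ satisfies*

$$
B_RU_v=-d_v,\qquad U_v=\mu_{\sigma(v)}+\sum_wP_{\sigma(v)w}U_w\quad(v\ne v_g).\tag{6}
$$

**Proof.** The cost $J$ of the feedback given by $R$ does not depend on $\Lambda$. Some proper policy therefore costs at most $\gamma J+1$. Add a positive constant to all action costs, so small that this policy costs at most $\gamma J+2$.

A finite SSP with positive costs and a proper policy has an optimal policy that is deterministic, stationary and proper (Bertsekas & Tsitsiklis 1991). Its expected total input outside $R$ is at most $(\gamma J+2)/\Lambda$. There are finitely many deterministic stationary policies, so this input is zero when $\Lambda$ is large. Equation (6) follows from Lemma 2 and from conditioning on the first step. ∎

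For each selection considered below we fix such a $\sigma$. The words *visited* and *used* refer to it, and the goal counts as visited.

## 4 Exponential size

We construct a plant with exponentially many barely stabilizing selections. Each of them must be served by an action or a pair of states that serves only an exponentially small fraction of the others.

### 4.1 Construction

There are constants $\Delta_0$ and $h_0>0$ such that, for all large $q$, some graph on $\{1,\dots,q\}$ has degrees at most $\Delta_0$ and at least $h_0|S|$ edges leaving each set $S$ with $|S|\le q/2$, see (Hoory et al. 2006). Repeat each edge a constant number of times. This gives a multigraph with degrees at most a constant $\Delta$, in which

$$
\text{at least }4q\text{ edges leave each }S\text{ with }q/3\le|S|\le2q/3.\tag{7}
$$

Number the edges $1,\dots,\ell$ and orient them. Let $D\in\{0,\pm1\}^{\ell\times q}$ be the incidence matrix, so that $(Dc)_j$ is the difference of $c$ across edge $j$. We place one bit on each edge, an idea borrowed from the hard formulas of (Urquhart 1987). The bits are weighted as follows.

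**Lemma 4.** *Let $Z=\ell3^{\ell^2}+1$. There are integers $\omega_1,\dots,\omega_\ell\in[1,Z]$ with the following property. If $c\in\mathbb R^q$ and $Dc$ has at least $4q$ nonzero elements, then the function*

$$
\Phi_c(y)=\sum_{j=1}^\ell\omega_j(Dc)_j\,y_j
$$

*takes each value at most $2^{\ell-3q}$ times on $\{0,1\}^\ell$.*

**Proof.** Draw the weights independently and uniformly. At most $3^{\ell^2}$ subspaces $\mathcal L\subseteq\mathbb R^\ell$ are spanned by vectors in $\{0,\pm1\}^\ell$. For each of them, fix a basis whose vectors have their last nonzero elements in distinct positions, called pivots. Let $f^j$ be the basis vector with pivot $j$.

Regard $\Phi_c(f^j)=0$ as a linear equation in $c$. Let $\mathcal N_j$ be the solution space of the equations with pivots smaller than $j$. It depends only on $\omega_1,\dots,\omega_{j-1}$. Call the pivot $j$ *bad* if its equation holds throughout $\mathcal N_j$, although $(Dc)_j\neq0$ for some $c\in\mathcal N_j$. Given the earlier weights, at most one value of $\omega_j$ makes $j$ bad. By a union bound, some choice of weights leaves no bad pivot in any $\mathcal L$.

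Fix these weights, a vector $c$ as in the statement, and a level set $Y\subseteq\{0,1\}^\ell$ of $\Phi_c$. Let $\mathcal L$ be spanned by the differences of elements of $Y$. Then $c$ solves all equations of $\mathcal L$. Each pivot $j$ with $(Dc)_j\ne0$ lowers the dimension of the solution space, so there are at most $q$ such pivots.

At least $3q$ edges are therefore not pivots, and $\dim\mathcal L\le\ell-3q$. A point in a translate of $\mathcal L$ is determined by its pivot coordinates. Hence $|Y|\le2^{\ell-3q}$, as in (Odlyzko 1988). ∎

Given $0<\epsilon\le1$, put

$$
\kappa=\frac1{2\Delta Z\lceil1/\epsilon\rceil},\qquad \Gamma=(q+1)!\,(\Delta Z)^{q+1},\qquad \delta=\frac{\kappa}{2q\Gamma}.
$$

The plant has a *hub*, numbered $0$, and *stations* $1,\dots,q$. It starts from $x_0=e_0$.

- The hub has one input, with column $\frac1q\sum_{i=1}^qe_i-e_0$.
- Station $i$ has one input for each assignment of bits $y_j$ to the edges at $i$. Its column is $g_i(y)e_0-e_i$, where

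$$
g_i(y)=1-\delta+\kappa\sum_jD_{ji}\,\omega_jy_j.\tag{8}
$$

All gains satisfy $|g_i(y)-1|\le\epsilon$. Each $y\in\{0,1\}^\ell$ defines a selection $R_y$. The two ends of an edge contribute to (8) with opposite signs, so

$$
\sum_{i=1}^qg_i(y)=q(1-\delta).\tag{9}
$$

Under $R_y$, an amount at the hub thus returns after two steps, multiplied by $1-\delta$. Every $R_y$ is stabilizing, and Assumption 1 holds.

### 4.2 Lower bound

Take a representation that is $\gamma$-accurate for all costs, and apply Lemma 3 to $R_y$. For visited states $v,w$, define

$$
S(v,w)=\{i\in\{1,\dots,q\}:(U_v)_i>(U_w)_i\}.
$$

Call the pair *balanced* for $y$ if $q/3\le|S(v,w)|\le2q/3$. Call an action *wide* if $\mu_a$ is nonzero in the blocks of more than $q/3$ stations.

**Lemma 5.** *For every $y$, a wide action is used or some visited pair is balanced.*

**Proof.** Suppose that neither holds. Write $v\preceq w$ if $|S(v,w)|<q/3$. The only alternative is $|S(v,w)|>2q/3$.

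The relation is total, because $S(v,w)$ and $S(w,v)$ are disjoint. It is also transitive. Indeed, if $v\preceq v'\preceq w$, then $S(v,w)\subseteq S(v,v')\cup S(v',w)$ has fewer than $2q/3$ elements, and hence fewer than $q/3$. So the visited states have greatest elements. The goal is not among them, since $U_{v_0}$ is positive at every station.

Let $v$ be greatest, with successors $w,w'$ under $\sigma$, possibly equal. Suppose that $w$ is not greatest. Then $|S(v,w)|>2q/3$, while $|S(w',v)|<q/3$. More than $q/3$ stations therefore satisfy both $(U_v)_i>(U_w)_i$ and $(U_v)_i\ge(U_{w'})_i$. By (6), $\sigma(v)$ is wide, which we excluded.

Hence $\sigma$ never leaves the set of greatest states. This contradicts properness. ∎

**Theorem 6.** *There are constants $\bar m$ and $n_0$ such that, for all $0<\epsilon\le1$ and $n\ge n_0$, some plant with $n$ states satisfies Assumption 1 and has the following properties.*

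*(i) All $m_i\le\bar m$, and the elements of $B$ are rational with $O(n^3+\log(1/\epsilon))$ bits.*

*(ii) For every $K\in\mathcal K$, the column sums of $A+BK$ lie in $[1-\epsilon,1+\epsilon]$.*

*(iii) For every $\gamma\ge1$, each representation that is $\gamma$-accurate for all costs has size at least $2^n$.*

**Proof.** Use the plant above with $q=n-1$ and $\bar m=2^\Delta$. Properties (i) and (ii) follow from the construction. For (iii), we bound the fraction of vectors $y$ covered by each alternative in Lemma 5.

If a wide action is used for $y$, then its vector $\mu_a$ determines the selected input at $\lceil q/3\rceil$ stations. By (7), it determines at least $4q$ bits of $y$. It is thus used for a fraction at most $2^{-4q}$.

Next, fix states $v,w$ and write $d_v-d_w=(c_0,c)$, with $c\in\mathbb R^q$. This vector does not depend on $y$. Suppose that the pair is visited and balanced for $y$. Put $z=U_v-U_w$ and $\theta=-z_0/q$. The station rows of (6) give $z_i=c_i-\theta$. The hub row and (9) then give

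$$
c_0+\sum_{i=1}^qg_i(y)c_i=-q\delta\theta.\tag{10}
$$

In particular $S(v,w)=\{i:c_i>\theta\}$, so there are at most $q$ possibilities for this set.

Fix one possibility $S$, and let $Y$ consist of the vectors $y$ for which it occurs. For all of them, $\theta$ lies between $\max_{i\notin S}c_i$ and $\min_{i\in S}c_i$. Let $\Theta>0$ be the length of this interval. Subtracting two instances of (10) and using (8) yields

$$
|\Phi_c(y-y')|\le\frac{q\delta\Theta}{\kappa}=\frac{\Theta}{2\Gamma},\qquad y,y'\in Y.
$$

Consequently $\hat c=c/\Theta$, $\tau=1/(2\Gamma)$ is feasible in the linear program

$$
\begin{aligned}
\text{Minimize}\quad&\tau\\
\text{subject to}\quad&\hat c_i-\hat c_{i'}\ge1&&(i\in S,\ i'\notin S),\\
&-\tau\le\Phi_{\hat c}(y-y')\le\tau&&(y,y'\in Y).
\end{aligned}
$$

This program has $q+1$ variables and integer data of absolute value at most $\Delta Z$. Its minimum is nonnegative and attained. By Cramer's rule, the minimum is a rational number with denominator at most $\Gamma$. Being at most $1/(2\Gamma)$, it is zero.

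For a minimizer $\hat c$, the function $\Phi_{\hat c}$ is constant on $Y$. Moreover, $D\hat c$ is nonzero on every edge leaving $S$, and there are at least $4q$ of these. Lemma 4 gives $|Y|\le2^{\ell-3q}$.

Summing over actions, pairs and sets $S$, we obtain

$$
1\le N2^{-4q}+q(N+1)^22^{-3q}.
$$

For $q\ge5$, this is impossible when $N<2^{q+1}=2^n$. ∎

By (4), every plant with $m_i\le\bar m$ under Assumption 1 has a $1$-accurate representation of size $2^{O(n)}$. The worst-case size in this class is therefore $2^{\Theta(n)}$, for every $\epsilon>0$ and every $\gamma$. With $\epsilon=0$ it is polynomial.

## 5 Routing networks with bounded cost

The selections of Section 4 have a very small stability margin. We now determine how the size depends on the margin.

**Definition 2.** A *routing network* is a plant under Assumption 1 in which every column of $B_i$ has the form $ge_j-e_i$, with $1/2\le g\le2$. Such a column is a *link* from node $i$ to node $j$ with gain $g$. A cost is *$\beta$-bounded* if $\max_ip_i\le\beta\min_is_i$.

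A ratio of this kind governs value iteration in Section 4.4 of (Ohlin et al. 2024a). The following upper bound combines the multiplicities used in that paper with the counter of (Fijalkow et al. 2018). We include it as the benchmark for the lower bound.

**Proposition 7.** *Let a routing network have $m$ links and at least one $\beta$-bounded cost. Then it has a representation of size at most $2m\lceil2\beta\rceil$ that is $1$-accurate for all $\beta$-bounded costs.*

**Proof.** Let $H=\lceil2\beta\rceil$. For $h=1,\dots,H$, the state $(i,h)$ stands for the amount $H/h$ at node $i$. Start at the initial node with $h=H$.

Each link from $i$ to $j$ with gain $g\le h$ gives an action in $(i,h)$. It has $\xi_a=(H/h)e_i$, and $\mu_a$ equals $H/h$ on that link. Put $h'=\min\{H,\lfloor h/g\rfloor\}$. The action leads to $(j,h')$ with probability $gh'/h$, and otherwise to the goal. The expected amount is multiplied by exactly $g$, so the expectations of $(\xi_{a_t},\mu_{a_t})$ form an admissible trajectory.

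Scale a $\beta$-bounded cost so that $s\ge\mathbf 1$ and $p\le\beta\mathbf 1$. By (2), the optimal link at $i$ satisfies $p_i\ge1+gp_j$. If $h\ge2p_i$, then $h/g\ge1+2p_j$, so the action exists and $h'\ge2p_j$. The optimal feedback can thus always be followed.

All amounts are at least one. The probability of not having reached the goal at time $t$ is therefore at most $\mathbf 1^\top x(t)$, which is summable. Hence the policy is proper, with cost $p^\top x_0$. Keep only the states and actions used by these policies. ∎

### 5.1 Construction

Fix integers $k\ge1$ and $Q>k+1$, and let $L$ be sufficiently large in terms of them. Let $W$ and $b$ be positive integers, and put $M=2^b$ and $\rho=2^{1/M}$.

The network is a ring of *stages* $j\in\mathbb Z_L$. Each stage contains $W$ *lanes*, and each lane is a path of $b+2$ nodes. For $i=0,\dots,b$, hop $i$ of a lane consists of two parallel links with gains $1$ and $\rho^{2^i}$. The last node of a lane has an *exit link* of gain $1/2$ to the first node of every lane in the next stage. A link belongs to the stage in which it starts. The initial node is the first node of lane 1 in stage 0. In total there are $LW(2b+2+W)$ links.

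We draw a random selection as follows.

- Designate lane 1 in stage 0, and a uniformly random lane in every other stage.
- Draw *levels* $y_j$ uniformly from $\{1,\dots,M\}$. All draws are independent.
- In every lane of stage $j$, select the hops whose gains multiply to $\rho^{M+y_{j-1}-y_j-1}$, and the exit link to the designated lane of stage $j+1$.

The exponent lies in $[0,2M-2]$, so the hops exist. Including its exit link, stage $j$ has gain $\rho^{y_{j-1}-y_j-1}$. The designated lanes form a cycle, the *route*, with gain $\rho^{-L}$. The selection is therefore stabilizing.

Start with a unit amount at any node. It grows by a factor at most 4 within a lane, and at most 2 leaves the first stage. After $i$ further stages, at most $4\rho^{-i}$ remains. Since $1-\rho^{-1}\ge1/(2M)$, all test costs satisfy

$$
\max_ip_i\le(b+2)(4+32M)\le36(b+2)M.\tag{11}
$$

Consider a representation that is $\gamma$-accurate for all these test costs. The vector $U_{v_0}=-B_R^{-1}x_0$ is supported on the route. By (6) and nonnegativity, so are $U_v$, $d_v$ and $\mu_a$ for all visited states and used actions.

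Let $T_v$ be the set of stages in which $d_v$ has a nonzero element. An action $a$ at $v$ *touches* the stages in $T_v$, those in $T_w$ for its successors $w$, and those in which $\mu_a$ is nonzero. These sets do not depend on the selection. An action touching more than $k$ stages prescribes at least $k$ of the random lanes. Hence

$$
\Pr[\text{some used action touches more than }k\text{ stages}]\le NW^{-k}.\tag{12}
$$

### 5.2 Tied states

We next summarize each state $v$ with $|T_v|\le k$ by a vector $z_v\in\mathbb R^L$. Let $\phi_v(j)$ be the sum of the elements of $d_v$ in stage $j$, each multiplied by the selected gain from its node through the exit link. It depends on the selection only through $y_{j-1}-y_j$.

A *run* is a maximal set of consecutive stages in $T_v$. At the last stage $j$ of a run $j',\dots,j$, define

$$
z_v(j)=\sum_{i=j'}^{j}\rho^{-(j-i)}\rho^{y_i}\phi_v(i),\tag{13}
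$$

with indices counted along the run. Put $z_v(j)=0$ elsewhere. Note that (13) equals $\rho^{y_j}$ times a function of the differences $y_{i-1}-y_i$ within the run.

Call a tuple of $Q$ states *separated* if $|T_v|\le k$ and $T_v=C\cup\Pi_v$ for its members, where the common set $C$ and the *petals* $\Pi_v$ are pairwise disjoint and pairwise nonadjacent on the ring. This property does not depend on the selection. Call a separated tuple *tied* if

- each $z_v$ is nonzero somewhere on $\Pi_v$, and
- for some $\nu\in[1,\rho^L]^L$, the number $\nu^\top z_v$ is the same for all members.

**Lemma 8.** *If every used action touches at most $k$ stages, then some separated tuple is tied.*

**Proof.** *Step 1: flows.* For a visited state $v$, let $\lambda_v(j)$ be $\rho^{y_j}$ times the amount that $U_v$ delivers through the exit link of stage $j$ on the route. By (6),

$$
\lambda_v(j)-\rho^{-1}\lambda_v(j-1)=\rho^{y_j}\phi_v(j).
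$$

The operator on the left has an inverse $F$, given by a geometric series, and all elements of $F$ are positive.

Let $\zeta_v(j)$ be the partial sum in (13) when $j$ lies in a run but is not its last stage, and zero otherwise. Substitution gives $\lambda_v=Fz_v+\zeta_v$. Thus $Fz_v$ agrees with $\lambda_v$ outside $T_v$. By (6) again,

$$
Fz_v-\sum_wP_{\sigma(v)w}Fz_w\ \text{ vanishes at all stages not touched by }\sigma(v).\tag{14}
$$

Also, $Fz_{v_0}>0$ and $z_{v_g}=0$.

*Step 2: many states with a common value.* Choose numbers $\tau_v$ on the visited states with $\tau_v>\sum_wP_{\sigma(v)w}\tau_w$ for $v\ne v_g$. The expected times to the goal qualify. After a small perturbation, we may assume that $\tau_v$ is not an affine function of $z_v$ on any set of states whose vectors $z_v$ are affinely dependent. This only excludes finitely many proper subspaces.

For a probability vector $\alpha\in\mathbb R^L$ and $\varepsilon>0$, call a visited state a *leader* if it maximizes $\alpha^\top Fz_v-\varepsilon\tau_v$. For small $\varepsilon$ the goal is never a leader, since $v_0$ has a larger value. Every leader satisfies

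$$
\alpha^\top\Big(Fz_v-\sum_wP_{\sigma(v)w}Fz_w\Big)\ge\varepsilon\Big(\tau_v-\sum_wP_{\sigma(v)w}\tau_w\Big)>0.
$$

By (14), its action touches a stage $j$ with $\alpha_j>0$.

Let $X_j$ be the closed set of vectors $\alpha$ at which the action of some leader touches $j$. The lemma of (Knaster et al. 1929) states that closed subsets $X_j$ of the simplex have a common point if every $\alpha$ belongs to some $X_j$ with $\alpha_j>0$. At such a point, the actions of the leaders touch all $L$ stages, so there are at least $L/k$ leaders. On these, $\tau_v$ is an affine function of $z_v$. Their vectors $z_v$ are therefore affinely independent.

Let $\varepsilon\to0$ along a sequence for which the set of leaders is constant and $\alpha$ converges. In the limit, $\nu=F^\top\alpha$ gives the same value $\nu^\top z_v$ to all of them. We have $\nu>0$ and $\nu_j-\rho^{-1}\nu_{j+1}=\alpha_j\ge0$. Hence a multiple of $\nu$ lies in $[1,\rho^L]^L$.

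*Step 3: separation.* By affine independence, at most $k+1$ leaders have $z_v$ supported in any given set of at most $k$ stages. The leaders thus have at least $L/(k(k+1))$ distinct sets $T_v$.

By the sunflower lemma (Erdős & Rado 1960), any sufficiently large family of sets of size at most $k$ contains any prescribed number of sets whose pairwise intersections all equal one set $C$. Take such a subfamily of the $T_v$, with one leader for each set. Discard the at most $k+1$ members with $z_v$ supported in $C$, and the at most $2k$ members whose petals are adjacent to $C$. Each remaining petal is adjacent to at most $2k$ others. If $L$ is large enough in terms of $k$ and $Q$, a greedy choice leaves $Q$ members that are separated and tied. ∎

**Lemma 9.** *As $M\to\infty$, a given separated tuple is tied with probability $O(M^{-(Q-k-1)})$. The implied constant depends only on $k$, $Q$ and $L$.*

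**Proof.** The restriction of $z_v$ to $C$ depends only on the levels indexed by $C\cup(C-1)$. Its restriction to $\Pi_v$ depends only on those indexed by $\Pi_v\cup(\Pi_v-1)$. These index sets are pairwise disjoint. Condition on the levels for $C$.

For a vector $\psi=(\psi_*,(\psi_j)_{j\in C})$, put $\theta_v(\psi)=\psi_*-\sum_{j\in C}\psi_jz_v(j)$. Let $\chi=\rho^L-1=O(1/M)$. If the tuple is tied, then the system

$$
\Big|\sum_{j\in\Pi_v}z_v(j)-\theta_v(\psi)\Big|\le\chi\sum_{j\in\Pi_v}|z_v(j)|\quad\text{for all members }v\tag{15}
$$

has a solution. Indeed, take $\psi_j=\nu_j$ and let $\psi_*$ be the common value.

System (15) consists of $2Q$ linear inequalities in at most $k+1$ unknowns. A nonempty polyhedron contains an affine subspace defined by turning some of its inequalities, at most as many as there are unknowns, into equations (Schrijver 1986, Section 8.5). There are at most $4^Q$ choices of these equations, so it suffices to treat one choice.

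Condition also on the levels for the at most $k+1$ petals that occur in the chosen equations. This fixes their solution $\psi$ of least norm, if any, and that solution must satisfy (15). For the remaining members, of which there are at least $Q-k-1$, the conditions (15) are now independent events. It remains to show that each holds, with $z_v$ nonzero on $\Pi_v$, with probability $O(1/M)$.

There are at most $k$ possibilities for the stage $j\in\Pi_v$ at which $|z_v(j)|$ is largest. For that stage, (15) gives

$$
|z_v(j)-\theta'|\le k\chi\,|z_v(j)|,\qquad z_v(j)\neq0,
$$

where $\theta'$ depends only on the levels for the other runs. Fix those levels, and fix the differences of the levels in the run ending at $j$. Then $z_v(j)$ is a fixed nonzero multiple of $\rho^{y_j}$, and $\theta'/z_v(j)$ must lie in $[1-k\chi,1+k\chi]$. The number of admissible values of $y_j$ is at most

$$
1+M\log_2\frac{1+k\chi}{1-k\chi}=O(1).
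$$

A run of $i\le k$ stages has $M^{i+1}$ equally likely assignments of levels, and at most $(2M)^i$ patterns of differences. The probability is therefore $O(1/M)$. ∎

### 5.3 Lower bound

**Theorem 10.** *For every $0<\eta<1$ and all sufficiently large $\beta$, there is a routing network with at most $\beta^\eta$ links and the following property. For every $\gamma\ge1$, each representation that is $\gamma$-accurate for all $\beta$-bounded costs has size at least $\beta^{1-\eta}$.*

**Proof.** Take $k=\lceil3/\eta\rceil$, $Q=\lceil2(k+1)/\eta\rceil$, and $L$ as required by Lemma 8. Let $M=2^b$ be largest with $36(b+2)M\le\beta$, so that $M$ has order $\beta/\log\beta$. Put $W=\lceil M^{1/k}\rceil$. The network has $O(\beta^{2\eta/3})$ links, and by (11) all test costs are $\beta$-bounded.

There are at most $(N+1)^Q$ tuples of states. Combining (12) with Lemmas 8 and 9 gives

$$
1\le\frac NM+(N+1)^Q\,O\big(M^{-(Q-k-1)}\big).
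$$

One of the two terms is at least $1/2$. In either case, $N+1$ is at least a constant times $M^{1-\eta/2}$. For large $\beta$, this implies $N\ge\beta^{1-\eta}$. ∎

In particular, the bound $O(m\beta)$ of Proposition 7 cannot be replaced by $O(m^C\beta^c)$ for any constants $C$ and $c<1$.

## 6 Conclusion

Substochasticity is essential for the size of the equivalence between positive systems and SSP. For representations as in Definition 1, an arbitrarily small violation raises the worst-case size from polynomial to exponential. For routing networks with $\beta$-bounded costs, the overhead is linear in $\beta$, and this exponent is optimal. Both results support the approach taken in (Ohlin et al. 2024a) of running heuristic search directly on the positive system.

Two questions are not settled here. Our bounds do not cover an SSP that reproduces optimal values while its suboptimal policies violate (5). Also, for plants that split an amount between several states, the optimal exponent of $\beta$ may exceed one.
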